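# Beating Independent Sampling in Accelerated Incremental Gradient Descent for Large Ill-Conditioned Least Squares

Claude

*Autonomous unpublished manuscript*

## Abstract

Accelerated incremental gradient methods draw independent uniform samples, and their complexity has the optimal order. We show that this way of sampling is nevertheless suboptimal. Consider an $\ell_2$-regularized average of $n$ convex quadratics with condition number $\kappa$, in unrestricted dimension. As $n$ and $\kappa/n$ grow, the best worst-case rate of the expected squared error after $K$ independent uniform samples is $\exp(-(2+o(1))K/\sqrt{n\kappa})$. This remains true for methods that use proximal oracles, or full gradients at cost $n$. We then give a gradient-only variant of SAGA that skips some repeated samples. It attains $\exp(-(2+c)K/\sqrt{n\kappa})$ whenever $n$ and $\kappa/n$ exceed an absolute constant. Here $c>0$ is a very small absolute constant. The separation also holds for the asymptotic rate on smooth convex losses with Lipschitz Hessians. In the same regime, no sampling rule can raise the constant above $4+o(1)$.

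## 1 Introduction

Regularized empirical risk minimization leads to the problem

$$\min_{x\in\mathbb R^d}\ F(x):=\frac1n\sum_{i=1}^n f_i(x)+h(x),\tag{1}$$

where each $f_i$ is convex and $L$-smooth and $h$ is $\mu$-strongly convex. Let $\kappa=L/\mu$. SVRG [Johnson and Zhang, 2013] and SAGA [Defazio *et al.*, 2014a] solve (1) with $O((n+\kappa)\log(1/\epsilon))$ component gradients. Accelerated methods replace $\kappa$ by $\sqrt{n\kappa}$. They include point-SAGA [Defazio, 2016], Katyusha [Allen-Zhu, 2018a], RPDG [Lan and Zhou, 2018] and SSNM [Zhou *et al.*, 2019]. For $\kappa\ge n$, this order is optimal [Woodworth and Srebro, 2016].

Liu *et al.* [2019] asked whether gradients alone can give faster rates than Katyusha, point-SAGA and SSNM. They proposed AIGD, which keeps a table of gradients but no table of points. Zhou *et al.* [2020] later obtained better constants by shifting the objective. All of these methods sample independently, sometimes with periodic full gradients.

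Dependent sampling is often faster in experiments [Defazio *et al.*, 2014b]. Its advantage is hard to prove even for least squares, where the matrix inequality proposed by Recht and Ré [2012] turned out to be false [Lai and Lim, 2020]. The positive results of Kim *et al.* [2025] for coordinate descent and Liu [2026] for SGD compare two sampling rules within one algorithm. The variance reduction bounds of Huang *et al.* [2021] and Malinovsky *et al.* [2021] for shuffled data are not accelerated. When $n\gg\kappa$, full passes are known to beat purely sampled span methods [Hannah *et al.*, 2018]. We know of no earlier separation between sampling rules, at the level of optimal algorithms, when $\kappa\gg n$.

**Contributions:** We study a stronger form of the question of Liu *et al.*: *can a method that uses only gradients beat every method that samples independently and uniformly, including those with proximal oracles?* For large ill-conditioned quadratic problems, the answer is yes.

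- We identify the rate to be beaten. For quadratic losses and independent uniform sampling, the optimal exponent is $(2+o(1))/\sqrt{n\kappa}$ as $n,\kappa/n\to\infty$. The lower bound has no span assumption. SAGA with a damped gradient table attains it.
- For quadratic losses with $\ell_2$ regularization, we give an algorithm with exponent $(2+c)/\sqrt{n\kappa}$ when $n$ and $\kappa/n$ are large. It uses neither a point table nor the proximal operators of the losses.
- We extend the separation to the asymptotic rate for losses with Lipschitz Hessians. We also show that, in this regime, no sampling rule gains more than a factor $2+o(1)$.

The separation is uniform in $n$, $\kappa$ and $d$, but it is qualitative. Our proof gives a tiny $c$ and very large thresholds, and we claim no practical speedup.

## 2 Preliminaries and Notations

We write $x^\star$ for the minimizer of (1), $\|v\|_H^2=\langle v,Hv\rangle$, and $\mathrm{prox}_{\eta h}(x)=\arg\min_z\{\eta h(z)+\frac12\|z-x\|^2\}$.

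**Assumption 1.** *Each $f_i$ is convex and has an $L$-Lipschitz gradient.*

**Assumption 2.** *The function $h$ is proper, closed and $\mu$-strongly convex.*

For $L_2\ge0$, let $\mathcal F(L_2)$ be the class of instances, in all dimensions, that satisfy Assumption 1 and have $L_2$-Lipschitz Hessians $\nabla^2f_i$, $h=\frac\mu2\|\cdot\|^2$ and $\|x_0-x^\star\|\le1$. The class $\mathcal F(0)$ consists of quadratics.

A method knows $h$ and the parameters of the class. It may use randomness and unlimited computation, and it accesses the losses in two ways.

- A *visit* to component $i$ costs $1$. During a visit, the method may evaluate $f_i$, $\nabla f_i$ and $\mathrm{prox}_{\eta f_i}$ at adaptively chosen points and step sizes.
- A *full pass* costs $n$. It returns all component values and gradients at one point.

For each budget, the total number of evaluations must be bounded independently of $d$. A method is *independent* if the index of each visit is uniform and independent of the past. It sees that index before choosing its query points. With uniform sampling, SVRG, SAGA, point-SAGA, Katyusha, RPDG, SSNM and AIGD are independent methods. A *free* method chooses its indices in any way.

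An exponent $\omega$ is *attainable* on a class if there is a constant $C'$ such that, for every $K$, some method of cost at most $K$ guarantees

$$\mathbb E\|\hat x-x^\star\|^2\le C'e^{-\omega K}$$

on the whole class. Let $\omega_{\rm ind}$ and $\omega_{\rm free}$ be the suprema of the attainable exponents for the two kinds of methods.

| Algorithms | Losses | Oracle | Sampling | Exponent $\times\sqrt{n\kappa}$ |
|---|---|---|---|---|
| AIGD (as stated) | smooth | gradient | independent | $1/\sqrt3$ |
| point-SAGA | smooth | proximal | independent | $1$ |
| Algorithm 1 | quadratic | gradient | independent | $2$ |
| Any independent method | quadratic | both | independent | at most $2$ |
| **Algorithm 2** | quadratic | gradient | thinned | $2+c$ |
| Any method | quadratic | both | arbitrary | at most $4$ |

Table 1: Guarantees and limits with $\ell_2$ regularization, as $n,\kappa/n\to\infty$. The last four rows are proved here.

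## 3 Accelerated Incremental Gradient Descent with Thinned Sampling

Both algorithms keep a table $u_1,\dots,u_n$ with mean $\bar u$. It is initialized by $u_i=\nabla f_i(x_0)$.

### 3.1 A Damped Table and a Thinning Rule

Algorithm 1 moves a table entry only part of the way to the new gradient. The mean $\bar u$ then acts as a momentum term.

---
**Algorithm 1** Damped SAGA

**Initialize:** $\alpha=(1+\kappa/n)^{-1/2}$, $\ \rho=1-\frac{2\alpha}{n(1+\alpha)}$, $\ \eta=\frac{1-\rho}{2\mu\rho}$.

For $k=1,\dots,K$:

1. Set $z=\mathrm{prox}_{\eta h}(x_{k-1}-\eta\bar u)$.
2. Draw $i$ uniformly and set $g=\nabla f_i(z)-u_i$.
3. Set $u_i\leftarrow u_i+\alpha g$ and $x_k=z-(1-\alpha)g/L$.

**Output:** $x_K$.

---

Algorithm 2 works in short epochs of random length, with the table frozen during each epoch. When an index is drawn for the second time in an epoch, a fair coin decides whether to skip it or to use it with double weight. The parameter $a>0$ is a sufficiently small absolute constant.

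---
**Algorithm 2** Thinned SAGA, for $h=\frac\mu2\|\cdot\|^2$

**Input:** a budget of $K$ gradients after initialization.

**Initialize:** $y=x_0$, $\ b=an$, $\ \alpha=\sqrt{(1-0.6a)n/\kappa}$, $\ \beta=2000a$.

Repeat for $\lfloor K/(b(1-0.45a))\rfloor$ epochs:

1. Draw $N$ with $\Pr(N=t)=b^t/(1+b)^{t+1}$ for $t\ge0$. Set $z^0=y$.
2. For each slot $t=1,\dots,N$:
   - Draw $i_t$ uniformly.
   - If $t-1\le100b$ and $i_t$ occurs exactly once among $i_1,\dots,i_{t-1}$, draw $w_t$ uniformly from $\{0,2\}$. Otherwise set $w_t=1$.
   - Set $g_t=w_t(\nabla f_{i_t}(z^{t-1})-u_{i_t})$ and $z^t=z^{t-1}-g_t/L$. No visit is made when $w_t=0$.
3. Set $u_i\leftarrow u_i+\alpha\sum_{t\le N:\,i_t=i}g_t$ for each $i$.
4. With $z=z^N$, set $y\leftarrow z+\beta(z-y)-a\alpha(z+\bar u/\mu)$.

**Output:** $\hat x=y$. If the budget would be exceeded, stop and output $\hat x=x_0$.

---

Thinning saves about a fraction $a/2$ of the gradients and keeps each step unbiased. Its price is extra variance. That price is small if a recently visited component is still well fitted. If the fit is quickly lost, we show that the momentum term $\beta(z-y)$ gains enough to pay for it.

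### 3.2 Comparison with SAGA, Point-SAGA and AIGD

- As in SAGA and AIGD, the query point does not depend on the current index, and no point table is stored. For linear models each table entry is a multiple of a data vector, so $O(n+d)$ numbers suffice.
- Unlike point-SAGA, neither algorithm uses the proximal operator of a loss.
- On quadratics, averaging gradients is equivalent to averaging query points. Algorithm 1 is therefore a close relative of RPDG and of SPDC [Zhang and Xiao, 2015]. Its analysis uses strong convexity in the spirit of Zhou *et al.* [2020].
- Momentum between stochastic epochs appears in Katyusha X [Allen-Zhu, 2018b], and geometric epoch lengths are used by Lei and Jordan [2017]. Our bound on the extra variance uses a deletion argument related to the stability analyses of Hardt *et al.* [2016] and Nagaraj *et al.* [2019].

### 3.3 Complexity Analysis

Let $\kappa'=\dfrac{(n-1)\kappa^2}{n(\kappa+1)}$. Note that $\kappa'/\kappa\to1$ as $n,\kappa\to\infty$.

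**Theorem 1.** *There are absolute constants $c,C>0$ with the following property. If $n\ge C$ and $\kappa\ge Cn$, then on $\mathcal F(L_2)$, for every $L_2\ge0$,*

$$\frac{2}{n+\sqrt{n^2+n\kappa}}\ \le\ \omega_{\rm ind}\ \le\ \frac2{\sqrt{n\kappa'}}\ <\ \frac{2+c}{\sqrt{n\kappa}}\ \le\ \omega_{\rm free}\ \le\ \frac4{\sqrt{n\kappa'}}.$$

*Both lower bounds on the exponents are obtained using only component gradients.*

Section 4 proves the algorithmic bounds, which are non-asymptotic for quadratics. Section 5 proves the limits on all methods.

## 4 Convergence Analysis

Rescale so that $L=1$. Until Section 4.3, the losses are quadratic with Hessians $0\preceq A_i\preceq I$. Put

$$B_i=A_i^{1/2},\qquad X=[B_1,\dots,B_n],\qquad G=X^TX,\qquad \gamma=\alpha^2\kappa/n.$$

The diagonal blocks of $G$ are the $A_i$. In the proofs, $x$, $y$ and $z$ denote iterates minus $x^\star$.

We write the table as

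$$u_i=\nabla f_i(x^\star)+\alpha B_ip_i,$$

starting from $p_i=B_i(x_0-x^\star)/\alpha$. The *residual* at $z$ is $r=X^Tz-\alpha p\in(\mathbb R^d)^n$. The difference between the $i$-th gradient and $u_i$ is then $B_ir_i$. Adding $\alpha$ times this difference to $u_i$ corresponds to adding $r_i$ to $p_i$. This rule defines $p$ throughout a run.

### 4.1 Independent Sampling

**Theorem 2.** *Suppose that Assumptions 1 and 2 hold and each $f_i$ is quadratic. Then Algorithm 1 satisfies*

$$\mathbb E\|x_K-x^\star\|^2\le(1+\kappa)\Big(1-\frac2{n+\sqrt{n^2+n\kappa}}\Big)^K\|x_0-x^\star\|^2.$$

*Proof.* Here $\gamma=1-\alpha^2$, and the contraction factor in the statement equals $\rho=1/(1+2\eta\mu)$. Let $V=\|x\|^2+\gamma\|p\|^2$. The optimality conditions for $z$ and $x^\star$, together with strong convexity of $h$, give

$$\|x\|^2\ge\|z\|^2+2\langle z,x-z\rangle\ge(1+2\eta\mu)\|z\|^2+\frac{2\eta\alpha}n\langle z,Xp\rangle.$$

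Use $\langle z,Xp\rangle=\langle r,p\rangle+\alpha\|p\|^2$ and $2\eta\rho\alpha/n=(1-\rho)\gamma/\alpha=2(1-\alpha)/n$. This yields

$$\rho V\ge\|z\|^2+\gamma\|p\|^2+\frac{2(1-\alpha)}n\langle r,p\rangle.$$

If $i$ is drawn, then $x^+=z-(1-\alpha)B_ir_i$ and $p_i^+=p_i+r_i$. Since $B_iz=r_i+\alpha p_i$ and $\|B_i\|\le1$,

$$V^+\le\|z\|^2+\gamma\|p\|^2+2(1-\alpha)\langle r_i,p_i\rangle+(\alpha^2-1+\gamma)\|r_i\|^2.$$

The last coefficient is zero. Averaging over $i$ gives $\mathbb EV^+\le\rho V$. Initially $V\le(1+\kappa)\|x_0-x^\star\|^2$. □

### 4.2 Thinned Sampling

Now $\gamma=1-0.6a$. We assume

$$n\ge1/a,\qquad \kappa\ge a^{-16}n,\tag{2}$$

so that $b\ge1$ and $\alpha\le a^8$. Constants in $O(\cdot)$ are absolute. In particular, they do not depend on $a$.

Fix the state $(y,p)$ at the start of an epoch. Expectations in Lemmas 1–3 are conditional on this state. Continue the sequence of slots indefinitely, independently of $N$.

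Let $v_{[i]}$ be the vector that keeps block $i$ of $v$ and is zero elsewhere. With $r^t=X^Tz^t-\alpha p$ and $\xi^t=\sum_{s\le t}w_s\,r^{s-1}_{[i_s]}$, we have

$$z^t=y-X\xi^t,\qquad r^t=r^0-G\xi^t.$$

Symbols without a superscript refer to time $N$. Thus $p^+=p+\xi$. Set $\Delta=y-z=X\xi$ and $R=(I+aG)^{-1}$.

Let $\mathcal Y$ be the set of indices that occur exactly once in the first $N$ slots if $N\le100b$, and let it be empty otherwise. Define

$$\mathcal N_0(H)=a\,\mathbb E\sum_i\|r_{[i]}\|_H^2,\qquad
\mathcal N(H)=a\,\mathbb E\sum_i(1+\mathbf 1_{i\in\mathcal Y})\|r_{[i]}\|_H^2.$$

We use the following scalars:

$$D=\mathcal N_0(I)=a\,\mathbb E\|r\|^2,\qquad S=\mathcal N_0(G),\qquad \Gamma=D-\mathcal N_0(GR),$$

$$Y=a\,\mathbb E\sum_{i\in\mathcal Y}\|r_i\|^2,\qquad \Sigma=a\,\mathbb E\|r-\mathbb Er\|^2,$$

$$P_j=a\|r^0\|^2_{R^j},\qquad \delta_j=a\,\mathbb E\|r\|_{R^j}^2-P_j\qquad(j=1,2).$$

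Here $Y$ is the extra variance caused by thinning. The quantity $\Gamma$ measures how far a visit falls short of removing a component's residual for the rest of the epoch.

The matrices $I$, $G$, $GR$ and $G(I-R)$ are positive semidefinite, with diagonal blocks at most $I$. For each of them,

$$\mathcal N_0(H)\le\mathcal N(H)\le\mathcal N_0(H)+Y.\tag{3}$$

Also, $S$, $\Gamma$, $Y$ and $\Sigma$ all lie in $[0,D]$.

**Lemma 1** (Epoch Identities)**.** *For every quadratic function $\phi$ with Hessian $2H$,*

$$\mathbb E\phi(\xi)-\phi(0)=a\,\mathbb E\langle\nabla\phi(\xi),r\rangle+\mathcal N(H).\tag{4}$$

*Moreover, $\mathbb E\xi=a\,\mathbb Er=aRr^0$. Each of $P_1$, $P_2$, $\mathbb E\|\Delta\|^2$ and $\mathbb E\|\xi\|^2$ is at most $4D$. Finally,*

$$P_1-\tfrac12\mathbb E\|\Delta\|^2\le D-\tfrac12S,\tag{5}$$

$$\Sigma\le\Gamma+Y+\delta_2-\delta_1,\qquad 2\,\mathbb E\langle r,\xi\rangle\ge\Gamma+\delta_1-3Y.\tag{6}$$

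*Proof.* Since $\|I-w_tA_{i_t}\|\le1$, the iterates grow at most polynomially in $t$, and all sums below converge. From $\Pr(N\ge t+1)=b\Pr(N=t)$ we get

$$\mathbb E\phi(\xi^N)-\phi(0)=b\,\mathbb E[\phi(\xi^{N+1})-\phi(\xi^N)].$$

Given the first $N$ slots and $i_{N+1}=i$, the next weight has mean $1$ and second moment $1+\mathbf 1_{i\in\mathcal Y}$. Expanding $\phi$ proves (4).

Linear functions $\phi$ give $\mathbb E\xi=a\,\mathbb Er$. Together with $r=r^0-G\xi$, this gives $\mathbb Er=Rr^0$.

Next take $\phi(\xi)=\langle r^0,\xi\rangle-\frac12\|X\xi\|^2$, whose gradient is $r$. Then

$$P_1-\tfrac12\mathbb E\|\Delta\|^2=D-\tfrac12\mathcal N(G),\tag{7}$$

which implies (5).

Let $T=a\,\mathbb E\|r\|_{I-R}^2\in[0,D]$. Take $\phi(\xi)=a\|r^0-G\xi\|_R^2$ and use $aGR=I-R$. Since $a\,\mathbb E\|r\|_R^2=D-T$, we obtain

$$\delta_1=-2T+\mathcal N(G(I-R)),\qquad P_1=D+T-\mathcal N(G(I-R)).\tag{8}$$

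Equations (7) and (8) give

$$\mathbb E\langle r,\xi\rangle=P_1-\mathbb E\|\Delta\|^2=D-T-\mathcal N(GR).\tag{9}$$

By (8), $P_2\le P_1\le2D$. By (7), $\mathbb E\|\Delta\|^2\le4D$. By (4) and (9), $\mathbb E\|\xi\|^2=2a\,\mathbb E\langle r,\xi\rangle+\mathcal N(I)\le4D$.

We have $\mathcal N_0(G(I-R))=S-\mathcal N_0(GR)\le\Gamma$. Hence (3) and (8) give

$$2T\le\Gamma+Y-\delta_1.$$

Since $I-R^2\preceq2(I-R)$, we have $\Sigma=D-P_2\le2T+\delta_2$. By (3) and (9), $\mathbb E\langle r,\xi\rangle\ge\Gamma-T-Y$. Substituting the bound on $T$ into these two inequalities proves (6). □

**Lemma 2** (Variance Upper Bound for Repeated Samples)**.** $\ Y\le500\,a\,(\Sigma+\Gamma)$.

*Proof.* Suppose that $N=j+k+1\le100b$ and that index $l$ occurs only in slot $j+1$. Delete that slot, and keep the other indices and coins. The other weights do not change, because none of those indices equals $l$ and the cutoff $100b$ is inactive.

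Let $\tilde r^t$ be the residuals of the shortened run. Let $\Pi$ be the ordered product of its matrices $I-wA_i$ over slots $j+1,\dots,j+k$. The deleted step had weight $1$ and moved the iterate by $-B_l\tilde r^j_l$. All later steps are affine, so

$$r_l=\tilde r^{j+k}_l-B_l\Pi B_l\,\tilde r^j_l.\tag{10}$$

The deleted slot equals $l$ with probability $1/n$, independently of the other slots. After substituting (10) into $Y$, drop the condition that the other slots avoid $l$. This can only increase the expectation, and it gives the shortened run the law of an ordinary run.

We have $\Pr(N=j+k+1)=b\Pr(N=j)\Pr(N=k)$. Therefore, with independent copies $N_1,N_2$ of $N$,

$$Y\le a^2\,\mathbb E\Big[\mathbf 1_{N_1+N_2+1\le100b}\sum_l\big\|r_l^{N_1+N_2}-r_l^{N_1}+(I-B_l\Pi B_l)r_l^{N_1}\big\|^2\Big],\tag{11}$$

where $\Pi$ now runs over slots $N_1+1,\dots,N_1+N_2$.

For $t+1\le100b$,

$$\Pr(N_1+N_2=t)=\frac{t+1}{b+1}\Pr(N=t)\le100\Pr(N=t).$$

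Comparing both residuals with the fixed vector $\mathbb Er$ gives

$$a\,\mathbb E\big[\mathbf 1_{N_1+N_2+1\le100b}\,\|r^{N_1+N_2}-r^{N_1}\|^2\big]\le202\,\Sigma.$$

For the other term, note that any matrix $Z$ with $\|Z\|\le1$ satisfies $\|(I-Z)v\|^2\le2\langle v,(I-Z)v\rangle$. This applies to $Z=B_l\Pi B_l$. Every weight has conditional mean $1$, so the mean of $\Pi$ given the first $N_1$ slots is

$$\mathbb E(I-XX^T/n)^{N_2}=(I+aXX^T)^{-1}.$$

The matrix $B_l(I+aXX^T)^{-1}B_l$ is the $l$-th diagonal block of $GR$. Hence

$$a\,\mathbb E\sum_l\|(I-B_l\Pi B_l)r_l^{N_1}\|^2\le2\Gamma.$$

Thus (11) gives $Y\le2a(202\Sigma+2\Gamma)$. □

Let $\tau=a\alpha$ and $m=a\gamma Xp$. Define three functions of the state $(y,p)$:

$$V=\|y\|^2+\gamma\|p\|^2,\qquad U=\langle y,m\rangle+\frac{1+\beta}{2a\gamma}\|m\|^2,$$

$$\Phi=V+1.1\,U+1000a\,(3P_1-P_2).$$

Since $U\ge-\frac a2\|y\|^2$ and $0\le P_2\le P_1$, we have $\Phi\ge V/2$ for small $a$.

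**Lemma 3** (One Epoch)**.** *If $a$ is a sufficiently small absolute constant and (2) holds, then*

$$\mathbb E\Phi^+\le(1-2\tau+\tau\sqrt\alpha)\,\Phi.$$

*Proof.* Steps 3 and 4 of Algorithm 2 read

$$m^+=m+a\gamma\Delta,\qquad y^+=z-e,\qquad e:=\tau z+m^++\beta\Delta.$$

Put

$$M=\mathbb E\|m^+\|^2,\qquad E=D+M/a+\alpha^{3/2}V.$$

All error terms will be measured against $E$. By (2), $\alpha\sqrt V\le\alpha^{1/4}\sqrt E\le a^2\sqrt E$. By Lemma 1, $\mathbb E\|\Delta\|^2$ and $\mathbb E\|\xi\|^2$ are $O(E)$. It follows that $\mathbb E\|e-m^+\|^2=O(a^2)E$. Since $M\le aE$,

$$\mathbb E\|e\|^2=M+O(a^{3/2})E=O(a)E.\tag{12}$$

*The change in $V$.* Apply (4) to $\phi(\xi)=\|y-X\xi\|^2+\gamma\|p+\xi\|^2$:

$$\mathbb E[\|z\|^2+\gamma\|p^+\|^2]-V=2a\,\mathbb E\langle\gamma p^+-X^Tz,r\rangle+\mathcal N(G)+\gamma\mathcal N(I).$$

Also,

$$\|y^+\|^2=(1-2\tau)\|z\|^2-2\langle X^Tz,\ a\gamma p^++\beta\xi\rangle+\|e\|^2.$$

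Combine these and substitute $X^Tz=r+\alpha p$. The terms $\langle p^+,r\rangle$ cancel, leaving

$$\begin{aligned}
\mathbb EV^+-V={}&-2D+\mathcal N(G)+\gamma\mathcal N(I)-2\beta\,\mathbb E\langle r,\xi\rangle+\mathbb E\|e\|^2\\
&-2\tau\,\mathbb E\big[\|z\|^2+\gamma\langle p,p^+\rangle\big]-2\alpha(1+\beta)\langle p,\mathbb E\xi\rangle.
\end{aligned}$$

The second line is at most $-2\tau V+O(\alpha\sqrt{VD})\le-2\tau V+O(a^2)E$. By (3), the first three terms of the first line sum to at most $-(D-S)-0.6aD+2Y$.

Lemma 2 gives $Y\le1000aD$. Using Lemma 2 again, together with (6) and $\beta=2000a$,

$$\begin{aligned}
2Y-2\beta\,\mathbb E\langle r,\xi\rangle&\le1000a(2\Gamma+\delta_2-\delta_1)-2000a(\Gamma+\delta_1)+O(a^2)D\\
&=-1000a(3\delta_1-\delta_2)+O(a^2)D.
\end{aligned}$$

The terms in $\Gamma$ cancel. This is where the momentum pays for thinning. With (12), we obtain

$$\mathbb EV^+-V\le-2\tau V-(D-S)-0.6aD+M-1000a(3\delta_1-\delta_2)+O(a^{3/2})E.\tag{13}$$

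*The change in $U$.* From $y^+=y-(1+\beta)\Delta-m^+-\tau z$, direct expansion gives

$$U^+-U=a\gamma\Big(\langle y,\Delta\rangle-\frac{1+\beta}2\|\Delta\|^2\Big)-\|m^+\|^2-\tau\langle z,m^+\rangle.$$

Here $\mathbb E\langle y,\Delta\rangle=\langle r^0+\alpha p,\mathbb E\xi\rangle=P_1+O(a^2)E$, and $\tau\,\mathbb E\langle z,m^+\rangle=O(a^2)E$. By (5),

$$\mathbb EU^+-U\le\frac a2D+\frac a2(D-S)-M+O(a^2)E.\tag{14}$$

*The change in $P_j$.* The next epoch starts with residual $r-X^Te-\alpha\xi$. Since $aXR^jX^T\preceq I$, equation (12) gives $a\,\mathbb E\|X^Te+\alpha\xi\|_{R^j}^2=O(a)E$. By the Cauchy–Schwarz inequality,

$$\mathbb EP_j^+-P_j=\delta_j+O(\sqrt a)E.\tag{15}$$

*Conclusion.* Add (13)–(15) with the weights that define $\Phi$. The terms $\delta_j$ cancel, and $D-S\ge0$ has a negative coefficient. Hence

$$\mathbb E\Phi^+\le\Phi-2\tau V-0.05(aD+M)+O(a^{3/2})E.$$

From $m=m^+-a\gamma\Delta$ we get $\|m\|^2=O(a)E$. Thus $|\Phi-V|=O(\sqrt{VE}+E)$, and $\tau|\Phi-V|=O(a^2)E$. Moreover, $aD+M=aE-\tau\sqrt\alpha\,V$. Therefore

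$$\mathbb E\Phi^+\le(1-2\tau)\Phi+0.05\,\tau\sqrt\alpha\,V-\big(0.05a-O(a^{3/2})\big)E.$$

For small $a$, the last term is nonpositive. The claim follows from $V\le2\Phi$. □

**Theorem 3.** *Suppose that Assumption 1 holds, each $f_i$ is quadratic, and $h=\frac\mu2\|\cdot\|^2$. If $a$ is a sufficiently small absolute constant and (2) holds, then Algorithm 2 uses at most $n+K$ gradients and satisfies*

$$\mathbb E\|\hat x-x^\star\|^2\le O(n\kappa)\exp\Big(-\frac{(2+a/5)K}{\sqrt{n\kappa}}\Big)\|x_0-x^\star\|^2.$$

**Remark 1.** *Per slot, the guaranteed exponent falls short of $2/\sqrt{n\kappa}$ by a fraction of about $0.3a$. Thinning reduces the cost by a fraction of at least $0.45a$. The difference is the gain in Theorem 3.*

*Proof.* Initially $r^0=0$ and $\gamma\|p\|^2\le\kappa\|x_0-x^\star\|^2$. Since $\|X\|^2\le n$, we have $\Phi=O(n\kappa)\|x_0-x^\star\|^2$ at the start. Let $k$ be the prescribed number of epochs. If the budget is ignored, Lemma 3 and $\|y\|^2\le2\Phi$ bound the expected squared error by

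$$O(n\kappa)\,e^{-\tau(2-\sqrt\alpha)k}\,\|x_0-x^\star\|^2.\tag{16}$$

We now count gradients. For $1\le t\le100b$, slot $t+1$ is skipped with probability $\frac t{2n}(1-1/n)^{t-1}$. Also, $\mathbb EN=b$ and $\mathbb EN^2\le3b^2$, so $\mathbb E[N\mathbf 1_{N>100b}]\le0.03b$. The expected number of skipped slots in an epoch is therefore

$$b\,\mathbb E\Big[\mathbf 1_{N\le100b}\,\frac N{2n}\Big(1-\frac1n\Big)^{N-1}\Big]\ge\frac{0.97}2(1-100a)\,ab\ge0.48\,ab.$$

The epoch costs are independent and identically distributed, with mean at most $b(1-0.48a)$. Each is at most the corresponding $N$, and $\mathbb Ee^{N/(4b)}\le2$. By Bernstein's inequality for subexponential variables, their sum exceeds $kb(1-0.45a)$ with probability at most $e^{-c_1a^2k}$, for an absolute $c_1>0$. Since $\tau\le a^9$, this is at most $e^{-2\tau k}$ for small $a$. Returning $x_0$ when the budget is exceeded therefore preserves (16).

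Finally, $\tau/b=\sqrt{\gamma/(n\kappa)}$. For small $a$,

$$\frac{\tau(2-\sqrt\alpha)}{b(1-0.45a)}\ge\frac{(2-a^4)\sqrt{1-0.6a}}{(1-0.45a)\sqrt{n\kappa}}\ge\frac{2+a/5}{\sqrt{n\kappa}}.$$

Rounding $k$ down changes only the constant factor. □

### 4.3 Losses with Lipschitz Hessians

**Lemma 4.** *Let $\omega$ be the exponent guaranteed by Theorem 2 or Theorem 3, with $h=\frac\mu2\|\cdot\|^2$. For every $L_2$, a restarted version of the corresponding algorithm attains every exponent below $\omega$ on $\mathcal F(L_2)$. The restarted version of Algorithm 1 is an independent method.*

*Proof.* Fix a budget $K_0$. On quadratics, a run from $x$ has expected squared error at most $C_0e^{-\omega K_0}\|x-x^\star\|^2$, where $C_0$ depends only on $n$ and $\kappa$.

Couple a run on the given losses with a run on their second-order Taylor models at $x^\star$, using the same random choices. Both problems have the same minimizer and the same component gradients there. Each run consists of boundedly many gradient evaluations and linear combinations with bounded coefficients. Hence all query points lie within $C_1\|x-x^\star\|$ of $x^\star$, where $C_1$ depends only on $n$, $\kappa$ and $K_0$.

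At a point $v$, a true gradient and its model differ by at most $\frac{L_2}2\|v-x^\star\|^2$. By induction over the operations, the two outputs differ by at most $C_2L_2\|x-x^\star\|^2$, where $C_2$ also depends only on $n$, $\kappa$ and $K_0$. So there is a radius $\varrho>0$, independent of $d$, such that the true output $x'$ satisfies

$$\mathbb E\|x'-x^\star\|^2\le4C_0e^{-\omega K_0}\|x-x^\star\|^2\qquad\text{whenever }\|x-x^\star\|\le2\varrho.$$

A fixed number of full gradient steps produces a ball of radius $\varrho$ that contains $x^\star$. Starting from its center, repeat the run and project each output onto this ball. Projection does not increase the error, and it keeps every starting point within $2\varrho$ of $x^\star$.

Each repetition costs at most $K_0+n$. The resulting exponent is $(\omega K_0-\log(4C_0))/(K_0+n)$, which tends to $\omega$ as $K_0\to\infty$. □

## 5 Lower Bounds

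Lan and Zhou [2018] place a separate quadratic chain [Nesterov, 2004] in each component. For sampled span methods, this bounds the exponent by about $4/\sqrt{n\kappa}$. Our separation needs the sharp constant $2$, which we obtain by coupling the components along a tree. To remove the span assumption we use a random rotation, following ideas of Woodworth and Srebro [2016] and Chewi *et al.* [2023].

**Theorem 4.** *Let $n\ge2$ and $\kappa>0$. For any method of cost at most $K$, the supremum of $\mathbb E\|\hat x-x^\star\|^2$ over $\mathcal F(0)$ is at least*

$$\exp\Big(-\frac{2K}{\sqrt{n\kappa'}}\Big)\ \text{ if the method is independent},\qquad
\exp\Big(-\frac{4(K+n)}{\sqrt{n\kappa'}}\Big)\ \text{ in general}.$$

*Proof.* Take $L=1$, $x_0=0$ and $\nu=n\mu$. We bound the error relative to $\|x^\star\|^2$, which can be normalized to $1$ at the end.

*The instance.* A *word* is a finite sequence from $\{1,\dots,n\}$ with no two consecutive letters equal. Give each nonempty word $v$ a coordinate $x_v$ of $\ell^2$, and let $x_\emptyset=1$ be a constant. Choose $\sigma_1,\sigma_2>0$ with

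$$\sigma_1^2+\sigma_2^2=1,\qquad(\nu+1)\sigma_1^2=(\nu+n-1)\sigma_2^2,$$

and define

$$f_j(x)=\frac12\sum_{v\text{ not ending in }j}(\sigma_1x_{vj}-\sigma_2x_v)^2.$$

The sum includes the empty word. For fixed $j$ the pairs $\{v,vj\}$ are disjoint, so the Hessian satisfies $0\preceq A_j\preceq I$.

For $x_v=q^{|v|}$, every stationarity equation of (1) reduces to

$$\nu q=(\sigma_2-\sigma_1q)\big(\sigma_1-(n-1)\sigma_2q\big).$$

By the choice of $\sigma_1$ and $\sigma_2$, this is equivalent to

$$1+(n-1)q^2=2q\sqrt{(\nu+1)(\nu+n-1)}.$$

Take the smaller root and put $\lambda=(n-1)q^2$. Then $\lambda<1$, so this vector lies in $\ell^2$ and equals $x^\star$. Squaring the equation gives

$$\frac{(1-\lambda)^2}{4\lambda}=\frac{\nu(\nu+n)}{n-1}=\frac n{\kappa'}.$$

Therefore

$$\log(1/\lambda)=2\operatorname{arsinh}\sqrt{n/\kappa'}\le2\sqrt{n/\kappa'}.\tag{17}$$

*Discovered words.* Start with $\mathcal S=\{\emptyset\}$. A visit to $j$ adds to $\mathcal S$ all words $vj$ with $v\in\mathcal S$. A full pass does this for all $j$ simultaneously. The set $\mathcal S$ is closed under taking prefixes. Let $\mathcal E(\mathcal S)$ be the span of the coordinates of its nonempty words.

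After a visit to $j$, each pair $\{v,vj\}$ lies either inside $\mathcal S$ or outside it. Thus $\mathcal E(\mathcal S)$ is invariant under $A_j$ and contains $\nabla f_j(0)$. Gradient and proximal evaluations of $f_j$ cannot leave this subspace.

Call a word a *frontier word* if it is not in $\mathcal S$ but its parent is. Let $W_j$ be the sum of $(x_v^\star)^2$ over frontier words ending in $j$, and let $W=\sum_jW_j$. Summing over descendants gives

$$\operatorname{dist}^2(x^\star,\mathcal E(\mathcal S))=\frac W{1-\lambda}.\tag{18}$$

For the initial value $W^0$, this equals $\|x^\star\|^2$. A visit to $j$ makes the update

$$W_j^+=0,\qquad W_l^+=W_l+q^2W_j\quad(l\ne j).\tag{19}$$

*Independent methods.* A uniform visit multiplies $W$ in expectation by $1-(1-\lambda)/n\ge\lambda^{1/n}$. A full pass multiplies it by $\lambda$. Hence $\lambda^{-\mathrm{cost}/n}W$ is a submartingale, and at termination

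$$\mathbb EW\ge\lambda^{K/n}W^0.\tag{20}$$

*Free methods.* A full pass can be simulated by $n$ visits, so we consider visits only. Let $\zeta>1$ solve $q^2\sum_{k=1}^{n-1}\zeta^k=1$. By the arithmetic–geometric mean inequality, $\zeta\le\lambda^{-2/n}$. Define

$$\Psi=\min_\pi\sum_l\zeta^{\pi(l)}W_l,$$

where $\pi$ ranges over permutations of $\{1,\dots,n\}$.

After a visit to $j$ we have $W_j^+=0$, so some minimizing permutation has $\pi(j)=n$. By (19),

$$\zeta\Psi^+=\zeta W_j+\sum_{l\ne j}\zeta^{\pi(l)+1}W_l\ge\Psi.$$

Since $W\le\Psi\le\zeta^nW$, every sequence of at most $K$ visits ends with

$$W\ge\lambda^{2(K+n)/n}W^0.\tag{21}$$

Equations (17), (18), (20) and (21) give the two claimed bounds for the distance from $x^\star$ to $\mathcal E(\mathcal S)$.

*Finite dimension.* Restrict the problem to words of length at most $\ell$, setting the other coordinates to zero. Smoothness and the invariance property are preserved. By strong convexity, the restricted minimizers converge to $x^\star$ as $\ell\to\infty$. The distance bounds therefore hold, up to an arbitrarily small error, in some finite dimension $d_0$. From now on, $x^\star$ denotes the restricted minimizer.

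*Arbitrary query points.* Work in $\mathbb R^{d_0}\otimes\mathbb R^{d_1}$, with Hessians $A_j\otimes I$ and linear terms $\nabla f_j(0)\otimes\mathbf e$, where $\mathbf e$ is a fixed unit vector. The minimizer is $x^\star\otimes\mathbf e$. Give the method this instance composed with $Q^T$, where $Q$ is a Haar-distributed orthogonal matrix. Let $J$ bound the number of points that the method queries or outputs. By assumption, $J$ does not depend on $d_1$.

Let $\mathcal K$ be the span of all query points and vector answers so far, and condition on the restriction of $Q^T$ to $\mathcal K$. By invariance of Haar measure, $Q^T$ remains a uniformly random isometry from $\mathcal K^\perp$ to $(Q^T\mathcal K)^\perp$. This property is preserved whenever we reveal the image or preimage of a vector determined by the past.

Consequently, the new direction of each query or output is mapped to a uniformly random direction in $(Q^T\mathcal K)^\perp$. We may generate this direction by projecting a fresh standard Gaussian $d_0\times d_1$ matrix. Let $\mathcal G\subseteq\mathbb R^{d_1}$ be the span of the rows of these $J$ independent matrices.

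The subspace $\mathbb R^{d_0}\otimes\mathcal G$ is invariant under every $A_j\otimes I$. By induction over the evaluations,

$$Q^T\hat x\in\mathcal E(\mathcal S)\otimes\mathbf e+\mathbb R^{d_0}\otimes\mathcal G.$$

Projecting the second factor onto $\mathcal G^\perp$ gives

$$\|Q^T\hat x-x^\star\otimes\mathbf e\|^2\ge\operatorname{dist}^2(x^\star,\mathcal E(\mathcal S))-\|x^\star\|^2\,\|\mathrm{Proj}_{\mathcal G}\mathbf e\|^2.$$

The last factor has expectation at most $Jd_0/d_1$, which vanishes as $d_1\to\infty$. The lower bounds thus hold on average over $Q$, and hence for some fixed $Q$, up to an arbitrarily small error. □

**Proof of Theorem 1.** Fix $a$ as in Theorem 3 and set $c=a/5$. Theorems 2 and 3, together with Lemma 4, give the lower bounds on $\omega_{\rm ind}$ and $\omega_{\rm free}$. Theorem 4 gives the upper bounds, because $\mathcal F(0)\subseteq\mathcal F(L_2)$.

Finally, $\kappa/\kappa'=\frac n{n-1}(1+1/\kappa)$. Choose $C\ge a^{-16}$ so large that this ratio is below $(1+c/2)^2$ whenever $n\ge C$ and $\kappa\ge Cn$. Then (2) holds and the middle inequality is strict. □

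## 6 Conclusions

For large ill-conditioned quadratic finite sums with $\ell_2$ regularization, we determined the leading constant of the best rate under independent uniform sampling. We then exceeded it with a method that uses only gradients and a gradient table. The separation persists, for asymptotic rates, on losses with Lipschitz Hessians.

We have not determined the optimal constant for arbitrary sampling, which lies between $2+c$ and $4$ in this regime. Our separation also does not cover losses that are only assumed to have Lipschitz gradients, non-smooth regularizers, or ordinary random reshuffling.
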